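\documentclass[10pt,twocolumn,amsmath,amssymb,aps,prx,nofootinbib]{revtex4-2}
\usepackage{braket,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\curl}{\mathop{\mathrm{curl}}}
\newcommand{\polylog}{\mathop{\mathrm{polylog}}}

\begin{document}
\title{Separating Trajectory-Level and Ensemble-Average Recovery\\ in Measurement-Based Quantum Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Measurement-based quantum diffusion can be reversed on the average state, by Petz maps, or on pure-state trajectories, by a control Hamiltonian. A finite Markov length makes the first reversal local. We ask whether it does the same for the second, and show that it does not. We construct a translation-invariant, constant-depth state on an $L\times L\times L$ lattice whose Markov length stays bounded at all diffusion times, yet whose typical trajectories take time $\Omega(L)$ to reach or to undo with bounded local Hamiltonians. For a two-dimensional family of polylogarithmic depth, local Petz recovery again succeeds, while an efficient trajectory-level flow would solve the short integer solution problem of lattice cryptography. Both results rest on a property of Shor's code under randomized weak measurement: the average channel dephases the logical qubit in the $Z$ basis, but the measurement record reads out $X$. At a critical shape, with $(4/\pi)^a$ cat states of $a$ qubits each, the record asymptotically reads out nothing at any finite time.
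\end{abstract}

\maketitle

\section{Introduction}
Diffusion models generate data by reversing a noising process \cite{classical}. Liu, Zhuang, Hou and You \cite{LZHY} proposed a quantum version in which the noise comes from randomized weak measurements of single qubits. It has two reverse problems. \emph{Ensemble-average recovery} follows the depolarized density matrix $\bar\rho_t$ backward using Petz maps. \emph{Trajectory-level recovery} follows the distribution $p_t$ of conditional pure states backward using a state-dependent control Hamiltonian. Exact reverse equations for pure-state diffusions have since been derived \cite{BGG,VR}.

For the first problem there is a criterion for locality. If the conditional mutual information (CMI) of $\bar\rho_t$ decays on a finite \emph{Markov length} at all times, then local Petz maps suffice \cite{SH,LZHY}. The same criterion gives local denoisers in classical diffusion \cite{Hu25}, and local reversibility underlies recent algorithms for learning mixed states \cite{Hu26}. However, these results say nothing about the control Hamiltonian. \emph{Does a finite Markov length also make trajectory-level recovery local, or at least efficient?}

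There are two reasons to expect so. Classically, the reverse Fokker--Planck equation and the reverse flow are built from the same score function. Moreover, if a region $B$ is measured in a fixed basis, the CMI $I(A{:}C|B)$ of the averaged state \emph{equals} the mean mutual information between $A$ and $C$ on the trajectories. In that setting, measurement-induced correlations are always visible in the CMI.

In this work, we show that the answer is nevertheless no (Tab.~\ref{tab}). The obstruction appears already for a single, known, shallow target state, so it does not come from the difficulty of learning an ensemble. Our key observation is that, inside a suitable code, isotropic measurement and its own average select complementary logical bases. We use this to run a measurement-based computation on the trajectories while the average state only heats up.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
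\begin{tabular}{p{0.3\linewidth}p{0.28\linewidth}p{0.33\linewidth}}
\hline
\textbf{Target} & \textbf{Range of CMI} & \textbf{Trajectories}\\
\hline
3D, constant depth (Thm.~\ref{thm:local}) & constant & local control needs time $\Omega(L)$\\
2D, polylog depth (Thm.~\ref{thm:hard}) & polylogarithmic & cryptographically hard\\
1D, polylog depth (Thm.~\ref{thm:conv}) & system size & undone site by site at any fixed time\\
\hline
\end{tabular}
\caption{The two recovery problems for three families of targets under the same forward process.}
\label{tab}
\end{table}

Several ingredients are known. Raussendorf, Bravyi and Harrington \cite{RBH} showed that $X$ measurements create long-range entanglement from a three-dimensional cluster state subject to $Z$ noise, and Ref.~\cite{cat} studied such order under weak measurements. In Ref.~\cite{RBH} the noise and the measurement are chosen separately. Here one must be the average of the other, which is the main difficulty. The dependence of trajectory entanglement on the unraveling was exploited in Ref.~\cite{CI}. Maximal measurement thresholds have been found for random projective Pauli measurements \cite{LY}, and for the surface code measured along a self-dual axis \cite{EHTZ}. Projective thresholds also give lower bounds on weak ones \cite{WSHT}. Our probabilistic estimates use disagreement percolation \cite{vdB} and path counting \cite{DKLP}. The idea that two copies of a post-measurement state reveal a hash collision comes from Refs.~\cite{ABFL,Zhandry}.

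\section{Forward Diffusion of Encoded States}
\subsection{Randomized Weak Measurements}
Every qubit is weakly measured along a Pauli axis that is redrawn at each time step \cite{LZHY}. We take the continuous-time limit and choose the unit of time so that the measurement strength per qubit is $1$. The Kraus operator of one qubit then obeys
\begin{equation}\label{eq:K}
\dd K=\Big(-\tfrac12\dd t+\tfrac1{\sqrt3}\,\bm\sigma\cdot\dd\bm W\Big)K,\qquad K_0=1,
\end{equation}
where the record $\bm W$ is a three-dimensional Wiener process, independent for each qubit. The trajectory is $\ket{\psi_t}\propto\bigotimes_jK_j\ket{\psi_0}$. The Born rule reweights the Wiener measure by the squared norm of this vector. We write $\EE$ for the Born average and $p_t$ for the law of $\psi_t$. The average channel $\mathcal F_t$ is depolarizing and shrinks each Bloch vector by $\lambda=e^{-4t/3}$.

Let $\EE_0$ be the Born average for a maximally mixed input. Rescale $K$ to $\hat K$ so that
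\begin{equation}
\hat K^\dagger\hat K=1+\bm m\cdot\bm\sigma .
\end{equation}
Then the Born law has density $\|\bigotimes_j\hat K_j\psi_0\|^2$ relative to $\EE_0$. Under $\EE_0$ the vectors $\bm m_j$ are independent and rotation invariant (see Ref.~\cite{iso} for this isotropic measurement). It\^o's formula gives $\det K=e^{-2t}$, so
\begin{equation}\label{eq:det}
|\bm m|<1,\qquad \EE_0\sqrt{1-|\bm m|^2}=e^{-2t}.
\end{equation}

\subsection{Logical Measurement and Logical Channel}
A \emph{block} is a stabilizer code with one logical qubit and encoding isometry $V$. With $\hat K$ now denoting the tensor product over the block, take the polar decomposition
\begin{equation}\label{eq:polar}
\hat KV=\sqrt w\;U\sqrt{1+\bm r\cdot\bm\sigma}.
\end{equation}
The weight $w$, the isometry $U$ and the vector $\bm r$ are functions of the record. The vector $\bm r$ describes what has been learned about the logical qubit. Write $\EE_*[\,\cdot\,]=\EE_0[w\,\cdot\,]$. At a given time, we call the block
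\begin{itemize}
\item \emph{$\epsilon$-hidden} if $\EE_*|\bm r|^2\le\epsilon$;
\item \emph{$\epsilon$-exposed} if $\EE_*|r_x|\ge1-\epsilon$.
\end{itemize}

At the ensemble level, depolarizing noise with parameters $\lambda_j$ applies a random Pauli error. Fix a reference error for each syndrome. Up to a fixed unitary on the block, the noise then produces a classical syndrome $s$ and a logical error $X^\alpha Z^\beta$. We call the block \emph{$\epsilon$-dephasing} if the reference errors can be chosen so that:
\begin{enumerate}
\item[(I)] when all $\lambda_j\ge0.75$, we have $\Pr(\alpha=1)\le\epsilon$;
\item[(II)] when all $\lambda_j\le0.76$, the laws of $(s,\alpha,\beta)$ and $(s,\alpha,\beta+1)$ are within total variation $\epsilon$.
\end{enumerate}
In words, the logical phase is fully randomized before the logical bit begins to flip.

\subsection{Complementary Bases in Shor's Code}
The $(a,b)$ Shor code \cite{Shor} consists of $b$ cat states of $a$ qubits each. Its logical $X$ eigenstates are
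\begin{equation}
V\ket\pm=2^{-b/2}\big(\ket{0^a}\pm\ket{1^a}\big)^{\otimes b}.
\end{equation}

\begin{theorem}[Hidden and Exposed Blocks]\label{thm:shor}
Fix $t_{\max}\ge2$ and $\epsilon>0$. For all sufficiently large $a$:
\begin{enumerate}
\item[(i)] the code with $b=\lceil(4/\pi)^a\rceil$ is $\epsilon$-dephasing, and is $\epsilon$-hidden at every $t\le t_{\max}$;
\item[(ii)] the code with $b=\lceil(3/2)^a\rceil$ is $\epsilon$-dephasing, and is $\epsilon$-exposed at every $t\ge2$.
\end{enumerate}
For fixed $t_{\max}$, there are also explicit blocks of both kinds with $\polylog(1/\epsilon)$ qubits.
\end{theorem}

\emph{Proof sketch.} The record usually collapses a cat onto $\ket{0^a}$ or $\ket{1^a}$. With probability about $\kappa_z^a$ it leaves the cat undecided, and one undecided cat is enough to hide the logical $Z$. Each cat also leaks information of order $\kappa_x^a$ about the logical $X$. Isotropy gives $\kappa_x<\pi/4<\kappa_z$ at every finite time, and both constants tend to $\pi/4$. The corresponding constants for the average channel, in regimes (I) and (II), are below $2/3$. The gap between $2/3$ and $\pi/4$ gives (ii). Full proofs of all theorems are in the Supplemental Material.

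Part (i) is an explicit code with an infinite threshold for isotropic weak measurement, provided the record is kept. Part (ii) describes a code whose average state passes through a classical memory of $Z$, although its trajectories end in eigenstates of $X$.

\section{Obstructions to Reverse Diffusion}
\subsection{Problem Statement}
We place the qubits on a lattice, with several qubits per site. A \emph{forward state} is any
\begin{equation}
\bar\rho=\Big(\bigotimes\nolimits_j\mathcal F_{t_j}\Big)(\ket{\psi_0}\!\bra{\psi_0}),\qquad |t_i-t_j|\le\tfrac1{200}.
\end{equation}
This includes every $\bar\rho_t$ and every partly completed Trotter layer of small step size. For a partition $ABC$ of the qubits, a channel step on $A$ is undone by the twirled Petz map on $AB$ with trace-norm error at most $2\sqrt{I(A{:}C|B)}$, with entropies in nats \cite{JRSWW,SH}. The errors of successive steps add. A CMI bound for all forward states therefore guarantees local ensemble-average recovery.

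The trajectory-level flow of Ref.~\cite{LZHY} starts from a random product state and is trained to pass through the distributions $p_t$. We measure its error by the Wasserstein distance $W_1$ with cost $D(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$.

\subsection{Locality of the Control Hamiltonian}
Consider Hamiltonians of a fixed finite range. If the terms touching any one site have total norm at most $J(s)$ at time $s$, we call $\int J(s)\,\dd s$ the \emph{action} of the evolution.

\begin{theorem}[Local Petz Recovery without Local Control]\label{thm:local}
For every $t_{\max}\ge2$ there is a translation-invariant stabilizer state $\psi_0$ on $(\mathbb Z/L)^3$ with the following properties for large $L$. The number of qubits per site and the depth of a local circuit preparing $\psi_0$ are independent of $L$.
\begin{enumerate}
\item[(i)] Every forward state and every partition $ABC$ satisfy
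\begin{equation}\label{eq:cmi}
I(A{:}C|B)\le c_1|A|^2e^{-\mathrm{dist}(A,C)} .
\end{equation}
\item[(ii)] For each $t\in[2,t_{\max}]$, with probability at least $1-e^{-c_0L}$, no local evolution of action at most $c_0L$ takes a product state to within distance $1/5$ of $\psi_t$, or takes $\psi_t$ to within distance $1/5$ of $\psi_0$.
\end{enumerate}
Here $c_1$ is absolute, and $c_0>0$ depends only on the range of the Hamiltonian.
\end{theorem}

\emph{Proof sketch.} Take the cluster state on the edges and faces of the cubic lattice. Encode the edges in hidden blocks and the faces in exposed blocks. The average state differs from a $Z$-dephased cluster state only through sparse faults, which do not percolate. On a trajectory, the record measures the faces in the $X$ basis and leaves a deformed toric code on the edges. Two distant, suitably corrected Wilson loops are then almost perfectly correlated, while each is almost uniformly random. A Lieb--Robinson bound gives (ii).

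Part (ii) holds trajectory by trajectory. The Hamiltonian may therefore depend in any way on the record or on the full state vector, and may be arbitrarily expensive to compute. In particular, every local flow of action $o(L)$ from product states stays at $W_1$ distance at least $1/5-o(1)$ from $p_t$. By part (i), Petz maps of radius $O(\log L)$ reverse the whole average evolution with inverse-polynomial error.

\subsection{Computational Hardness}
Dropping locality does not remove the obstruction. A deterministic flow can be run twice from the same starting state, which yields two copies of one trajectory. To capture this, define a \emph{replayable sampler} to be a polynomial-time quantum algorithm that outputs the classical description of a circuit. Its output distribution is the law of the state prepared by that circuit. A control flow is such a sampler whenever a circuit for it can be computed efficiently from its starting product state.

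Let $q=2^{\lceil3\log_2k\rceil}$ and $l=2k\log_2q$. Given a uniformly random $M\in\mathbb Z_q^{k\times l}$, the \emph{short integer solution} (SIS) problem asks for a nonzero $z\in\{-1,0,1\}^l$ with $Mz=0$. Its hardness follows from standard worst-case assumptions about lattices \cite{SIS}.

\begin{theorem}[Hardness of Trajectory-Level Recovery]\label{thm:hard}
Fix $t\ge2$. From $M$ one can efficiently compute a local circuit of depth $\polylog k$, on a two-dimensional lattice with $\polylog k$ qubits per site, whose output $\psi_0$ has the following properties.
\begin{enumerate}
\item[(i)] Every forward state satisfies $I(A{:}C|B)\le k^{-\omega(1)}$ for every partition with $\mathrm{dist}(A,C)>3\lceil\log_2^2k\rceil$.
\item[(ii)] A replayable sampler that, given $M$, comes within $W_1$ distance $1/3$ of $p_t$ yields a polynomial-time quantum algorithm solving SIS with probability at least $1/3-o(1)$.
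\end{enumerate}
\end{theorem}

\emph{Proof sketch.} The logical state is made by local diagonal gates acting on $\ket+$ states. These gates commute with dephasing, which gives (i). The exposed blocks measure local checks that together fix $Mx$, for a hidden string $x\in\{0,1\}^l$. Two copies of a trajectory thus contain two preimages $x,x'$. The sampler need not reveal the record, so the local bases in which these strings are stored are unknown. We recover $\pm(x-x')$ using only swap tests between the two copies, which do not depend on those bases.

\subsection{The Converse Separation}
Conversely, trajectories may be easy to undo when the Markov criterion fails.

\begin{theorem}[Local Control without a Finite Markov Length]\label{thm:conv}
Fix $t_{\max}\ge2$. On a ring of $2N$ sites with $\polylog N$ qubits each, there is a state $\psi_0$ of depth $\polylog N$ with the following properties. For every $t\le t_{\max}$, record-dependent single-site unitaries return $\psi_t$ to $\psi_0$ with mean fidelity $1-o(1)$. At $t=\frac34\ln\frac43$, any two distinct sites $A,C$ at even distance have $I(A{:}C|B)\ge\ln2-o(1)$, where $B$ is the rest of the ring.
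\end{theorem}

\section{Conclusion and Discussion}
We have shown that the Markov length of the average state does not determine the difficulty of trajectory-level recovery.

\paragraph{Summary of contributions.}
(i) In Shor's code, randomized weak measurement and its average can select complementary logical bases, and a critical shape has an infinite measurement threshold. (ii) A constant-depth target can keep a bounded Markov length at all times while its trajectories pass through long-range entangled states. (iii) Trajectory-level flows can be cryptographically hard even where local Petz recovery succeeds.

\paragraph{Broader implications.}
Both endpoints of the reverse flow in our examples are easy to prepare. The difficulty comes entirely from following the intermediate distributions $p_t$, which is what score matching asks the controller to do. A guarantee for local or efficient quantum score models must therefore assume more than a shallow target and a short Markov length.

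\paragraph{Limitations and outlook.}
The blocks in Theorem~\ref{thm:local} have constant but very large size, so the examples are not proposals for experiments. Their size depends on $t_{\max}$. Theorem~\ref{thm:hard} rules out efficient flows only if SIS is hard, and Theorem~\ref{thm:conv} concerns a fixed time window. We do not know whether the separation in Theorem~\ref{thm:local} occurs in one or two dimensions, or for familiar unencoded ground states.

\onecolumngrid
\newpage
\appendix
\begin{center}\textbf{\large Supplemental Material}\end{center}

\section{Hidden and Exposed Blocks}
This appendix reduces the trajectories of an encoded state to a logical circuit with Pauli noise, and then proves Theorem~\ref{thm:shor}.

\subsection{The logical description of a trajectory}
Let $\ket{\psi_0}=\bigotimes_vV_v\ket\phi$, where each block $v$ is either $\epsilon$-hidden or $\epsilon$-exposed. By Eq.~\eqref{eq:polar}, $\ket{\psi_t}=\bigotimes_vU_v\ket{\hat\psi}$ for a normalized logical state $\hat\psi$. Let $\varrho$ be the reduced state of $\hat\psi$ on the hidden qubits. For each exposed block define a bit $y_v$ by $(-1)^{y_v}=\mathrm{sign}\,r_x$, breaking ties with a fair coin.

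\begin{lemma}\label{lem:logical}
The state $\EE[\ket y\!\bra y\otimes\varrho]$ is obtained from $\phi$ by measuring the exposed qubits in the $X$ basis, flipping each outcome with probability at most $\epsilon$, and applying a Pauli error to each hidden qubit with probability at most $\epsilon$. All these faults are independent.
\end{lemma}
\begin{proof}
The Born weight cancels the normalization of $\hat\psi$. The average therefore factorizes over blocks, each having Kraus operator $\sqrt{1+\bm r\cdot\bm\sigma}$ and law $\EE_*$. Logical Pauli operators are implemented by physical ones, and the vectors $\bm m_j$ are isotropic. Hence the law of $\bm r\cdot\bm\sigma$ is invariant under Pauli conjugation.

For a hidden block, this makes the averaged map a Pauli channel. Its error probability is $\frac12\EE_*(1-\sqrt{1-|\bm r|^2})\le\epsilon/2$. For an exposed block, the same symmetry shows that the two values of $y_v$ have effects $\frac12(1\pm\EE_*|r_x|\,X)$.
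\end{proof}

\subsection{Proof of Theorem~\ref{thm:shor}}
We use the inequalities $1-\mathcal B\le\mathrm{TV}\le\sqrt{1-\mathcal B^2}$ between the total variation distance of two laws and their Bhattacharyya coefficient $\mathcal B=\int\sqrt{\dd P\,\dd P'}$.

\subsubsection{Single-qubit constants}
Define
\begin{equation}
g_x(\bm m)=\frac{m_x^2+m_y^2}{\sqrt{1-m_z^2}},\qquad g_z(\bm m)=\sqrt{1-m_z^2},\qquad \kappa_\mu=\EE_0\,g_\mu\quad(\mu=x,z).
\end{equation}
Let $\vartheta$ be the polar angle of $\bm m$. Since $|\bm m|<1$, we have $g_x<\sin\vartheta<g_z$ almost surely. The spherical mean of $\sin\vartheta$ is $\pi/4$. Also $g_z-g_x=(1-|\bm m|^2)/\sqrt{1-m_z^2}\le\sqrt{1-|\bm m|^2}$. With Eq.~\eqref{eq:det}, this gives
\begin{equation}\label{eq:kappa}
\frac\pi4-e^{-2t}<\kappa_x<\frac\pi4<\kappa_z .
\end{equation}
Both constants are continuous in $t$, so they stay a positive distance from $\pi/4$ on $[0,t_{\max}]$. For $t\ge2$ we have $\kappa_x>3/4$.

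\subsubsection{One cat}
On the span of $\ket{0^a}$ and $\ket{1^a}$, the compression of $\bigotimes_j(1+\bm m_j\cdot\bm\sigma)$ has diagonal entries $P_\pm=\prod_j(1\pm m_{j,z})$ and off-diagonal entry $Q=\prod_j(m_{j,x}+im_{j,y})$. Put
\begin{equation}
G=\sqrt{P_+P_-},\qquad S=\tfrac12(P_++P_-)=G\cosh H,\qquad H=\sum_jh_j,\quad h_j=\operatorname{artanh}m_{j,z}.
\end{equation}
Then $|Q|\le G\le S$ and $\EE_0S=1$. The phase of $Q$ is uniform and independent of $(|Q|,G,S)$. In the basis $(\ket{0^a}\pm\ket{1^a})/\sqrt2$, the matrix entries satisfy
\begin{equation}
E_{\pm\pm}=S\pm\operatorname{Re}Q,\qquad |E_{+-}|=\sqrt{S^2-G^2+(\operatorname{Im}Q)^2}.
\end{equation}
Let $J_x=\EE_0[|Q|^2/S]$ and $J_z=\EE_0[G^2/S]$. Apply $S-u/S\le\sqrt{S^2-u}\le S-u/(2S)$, valid for $0\le u\le S^2$, and average over the phase of $Q$. We obtain
\begin{equation}\label{eq:cat}
1-\frac{J_x}2\le\EE_0\sqrt{E_{++}E_{--}}\le1-\frac{J_x}4,\qquad \EE_0|E_{+-}|\le1-\frac{J_z}4 .
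\end{equation}

To estimate $J_\mu$, write it as $\EE_0[\prod_jg_\mu(\bm m_j)/\cosh H]$, and reweight each $\bm m_j$ by $g_\mu/\kappa_\mu$. Under the new law the $h_j$ are independent and symmetric. Their variance is at most $2/\kappa_\mu$, because $g_\mu\le1/\cosh h_j$ and $h^2\le2\cosh h$. Using $e^{-|H|}\le1/\cosh H\le1$ and Jensen's inequality,
\begin{equation}\label{eq:J}
\kappa_\mu^a\,e^{-\sqrt{2a/\kappa_\mu}}\le J_\mu\le\kappa_\mu^a .
\end{equation}
(At $t=0$ we simply have $J_x=\kappa_x=0$.)

\subsubsection{The record of a block}
In the logical $X$ basis, the matrix $w(1+\bm r\cdot\bm\sigma)$ is the entrywise product of $b$ independent cat matrices. Its diagonal entries $w(1\pm r_x)$ are the record densities for the inputs $\ket\pm$. Thus $\EE_*|r_x|$ is the total variation distance between these two record laws. Its off-diagonal entry has modulus $w\sqrt{r_y^2+r_z^2}$. Equation~\eqref{eq:cat} gives
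\begin{equation}
1-e^{-bJ_x/4}\le\EE_*|r_x|\le\sqrt{bJ_x},\qquad \EE_*\sqrt{r_y^2+r_z^2}\le e^{-bJ_z/4}.
\end{equation}
For $b=\lceil(4/\pi)^a\rceil$, Eqs.~\eqref{eq:kappa} and \eqref{eq:J} give $bJ_x\to0$ and $bJ_z\to\infty$, uniformly on $[0,t_{\max}]$. Since $|\bm r|^2\le|\bm r|$, the block is $\epsilon$-hidden for large $a$. For $b=\lceil(3/2)^a\rceil$ and $t\ge2$, we have $bJ_x\ge(9/8)^ae^{-\sqrt{8a/3}}\to\infty$, so the block is $\epsilon$-exposed for large $a$.

\subsubsection{The average channel of a block}
Both codes have $b\le2(3/2)^a$.

In regime (I), each qubit has a bit flip (an $X$ or $Y$ error) with probability $(1-\lambda_j)/2\le1/8$. Choose reference errors by majority vote in each cat. Then $\alpha=1$ requires at least $a/2$ bit flips in some cat. The Chernoff bound gives
\begin{equation}
\Pr(\alpha=1)\le b\,(7/16)^{a/2}\le2\,(63/64)^{a/2}\to0 .
\end{equation}

In regime (II), condition on the pattern of bit flips. The phase flip of a qubit has bias $0$ if its bit flipped, and bias $2\lambda_j/(1+\lambda_j)$ otherwise. The total phase flip of a cat has bias $\theta$ equal to the product of these. Averaging over the pattern,
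\begin{equation}
\EE\,\theta^2=\prod_j\frac{2\lambda_j^2}{1+\lambda_j}\le0.657^a .
\end{equation}
Reversing the phases of all $b$ cats changes $\beta$ and preserves $(s,\alpha)$. The Bhattacharyya coefficient between the joint laws of bit flips and cat phases, before and after this reversal, is $\prod_{\rm cats}\EE\sqrt{1-\theta^2}\ge1-b\cdot0.657^a$. The distance in (II) is therefore at most $(2b\cdot0.657^a)^{1/2}\to0$. This proves parts (i) and (ii).

\subsubsection{Reducing the error}
Concatenate Steane's seven-qubit code \cite{Steane}, as the outer code, with seven identical blocks. We claim that each of the three properties passes from $\epsilon$ to $100\epsilon^2$. Among seven independent events of probability at most $\epsilon$, two or more occur with probability at most $21\epsilon^2$. Correcting one error thus proves the claim for (I). Together with Lemma~\ref{lem:logical}, it also lets us guess the logical $X$ from the record of exposed blocks with error at most $21\epsilon^2$. Hence $\EE_*|r_x|\ge1-42\epsilon^2$.

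For hidden blocks, Lemma~\ref{lem:logical} gives a record-dependent recovery with entanglement fidelity at least $1-21\epsilon^2$. Given the record, a reference qubit has a Bloch vector of length $|\bm r|$, which the recovery cannot change. The fidelity is therefore at most $\frac12\EE_*(1+\sqrt{1-|\bm r|^2})\le1-\frac14\EE_*|\bm r|^2$. Hence $\EE_*|\bm r|^2\le84\epsilon^2$.

For (II), take the common part of the two laws in its definition. This yields a \emph{flag} $f\in\{0,1\}$ such that
\begin{equation}\label{eq:flag}
\Pr(f=1)\le\epsilon,\qquad\text{and, given $f=0$, the bit $\beta$ is uniform and independent of $(s,\alpha)$.}
\end{equation}
If at most one inner block is flagged, the outer code has a $Z$-type logical operator avoiding it. Multiplication by this operator preserves the conditional law of the errors and flips only the outer $\beta$. This proves the claim for (II).

Start from $\epsilon=1/200$. After $j$ levels the error is at most $2^{-2^j}$, and the size has grown by a factor $7^j$. This completes the proof. \qed

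\section{Local Petz Recovery without Local Control}
This appendix proves Theorem~\ref{thm:local}. We use two standard properties of the CMI. First, by the chain rule and strong subadditivity, moving qubits from $B$ into $A$ or $C$ cannot decrease $I(A{:}C|B)$. Second, two states within trace distance $\delta$ have CMIs differing by $O(\sqrt\delta\,(1+\log\dim A))$ \cite{Winter}.

\subsection{The state and a percolation estimate}
Assign to each site of $(\mathbb Z/L)^3$ its three edges and three faces in the positive directions. Distances are $\ell^\infty$ distances between sites. We identify sets of edges or faces with binary vectors, and let $(\curl x)_f=\sum_{e\in f}x_e \bmod 2$. The logical state is the cluster state of Ref.~\cite{RBH}, made by a controlled-$Z$ gate between each face and each of its four edges:
\begin{equation}\label{eq:cluster}
\ket\phi\propto\sum_x\ket{x}_{\rm edges}\otimes\ket{\curl x}_{\rm faces}.
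\end{equation}
Here the edges are written in the $Z$ basis and the faces in the $X$ basis. Encode the edges in hidden blocks and the faces in exposed blocks from Theorem~\ref{thm:shor}, with an absolute constant $\epsilon$ fixed below. For a block $v$, let $N[v]$ consist of $v$ and its four neighbors in the cluster graph.

A \emph{chain} is a sequence of distinct blocks with consecutive distances at most $4$. A random set $F$ of blocks is \emph{$p$-sparse} if $\Pr(\Sigma\subseteq F)\le p^{|\Sigma|}$ for every set $\Sigma$.

\begin{lemma}\label{lem:perc}
There is an absolute $p_0>0$ with the following property. Let $F,F'$ be $p_0$-sparse, with any joint law. The probability that $F\cup F'$ contains a chain from a given block to distance at least $d$ is at most $e^{-2d}$.
\end{lemma}
\begin{proof}
Such a chain has at least $j=\lceil d/4\rceil$ blocks. There are at most $\Delta^j$ choices for its first $j$ blocks, where $\Delta=6\cdot9^3$. There are $2^j$ ways to divide them between $F$ and $F'$. One part contains at least $j/2$ blocks, so each division has probability at most $p_0^{j/2}$. Take $2\Delta\sqrt{p_0}=e^{-8}$.
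\end{proof}

We fix $\epsilon$ so that $(5\epsilon)^{1/13}\le p_0$.

\subsection{The Markov length}
Consider a forward state. Its parameters $\lambda_j$ differ by less than $0.01$, so either all blocks are in regime (I) or all are in regime (II). Let $d=\mathrm{dist}(A,C)$. We may assume $d\ge10$, since $I(A{:}C|B)\le2|A|\ln2$ always. Let $A_i$ and $C_i$ be the sets of sites within distance $i$ of $A$ and $C$, and let $B_i$ be the remaining sites.

\subsubsection{Reduction to a classical field}
Enlarge $A,C$ to $A_0,C_0$, and apply the block unitaries that separate the syndromes from the logical qubits. Undo the controlled-$Z$ gates lying inside $B_0$. Then enlarge to $A_1,C_1$ and undo the remaining gates, each of which lies inside $A_1$ or $C_1$. None of these steps decreases the CMI.

On a cluster state, an $X$ error is equivalent to $Z$ errors on the neighbors. The resulting state is therefore the classical random field
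\begin{equation}
Y_v=\Big(s_v,\ \beta_v+\sum_{u\sim v}\alpha_u\Big),
\end{equation}
and $I(A{:}C|B)\le I(Y_{A_1}{:}Y_{C_1}|Y_{B_1})$.

In regime (I) put $f_v=\alpha_v$. In regime (II) let $f_v$ be the flag of Eq.~\eqref{eq:flag}. The variables $\eta_v=(\alpha_v,f_v)$ are independent, and $F=\{v:f_v=1\}$ is $\epsilon$-sparse. Given $\eta$, the $Y_v$ are independent, with laws $P_v(Y_v|\eta_{N[v]})$. In both regimes,
\begin{equation}\label{eq:inactive}
N[v]\cap F=\emptyset\quad\Longrightarrow\quad P_v(Y_v|\eta_{N[v]})=P_v^0(Y_v|\eta_v)
\end{equation}
for a fixed kernel $P^0_v$. In regime (I) this holds because the neighboring $\alpha_u$ vanish. In regime (II) it holds because the uniform bit $\beta_v$ masks them. Finally, data processing gives
\begin{equation}
I(Y_{A_1}{:}Y_{C_1}|Y_{B_1})\le I(\eta_{A_2}{:}\eta_{C_2}|Y_{B_1}).
\end{equation}

\subsubsection{Exchanging two posterior samples}
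Given $Y_{B_1}$, draw $\eta$ and $\eta'$ independently from the posterior, which is proportional to
\begin{equation}
\prod_v\Pr(\eta_v)\prod_{v\in B_1}P_v(Y_v|\eta_{N[v]}).
\end{equation}
After averaging over $Y_{B_1}$, each sample has the prior law. Thus both flagged sets $F,F'$ are $\epsilon$-sparse.

Call $N[v]$ \emph{active} if it meets $F\cup F'$. Let $\mathcal K$ be the smallest set of blocks that contains $A_2$ and contains every active neighborhood it meets. Exchange $\eta$ and $\eta'$ on $\mathcal K$. This leaves $F\cup F'$, and hence $\mathcal K$, unchanged, so it is an involution. It also preserves the product of the two posterior weights. Indeed, an active neighborhood lies wholly inside or wholly outside $\mathcal K$. An inactive one contributes the symmetric factor $P_v^0(Y_v|\eta_v)P_v^0(Y_v|\eta'_v)$, by Eq.~\eqref{eq:inactive}.

If $\mathcal K$ misses $C_2$, the exchange replaces $(\eta_{A_2},\eta_{C_2})$ by $(\eta'_{A_2},\eta_{C_2})$. The latter pair is independent given $Y_{B_1}$. The law of $(\eta_{A_2},Y_{B_1},\eta_{C_2})$ is therefore within total variation $\delta=\Pr(\mathcal K\cap C_2\ne\emptyset)$ of a law with zero CMI.

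If $\mathcal K$ meets $C_2$, a sequence of overlapping active neighborhoods joins $A_2$ to $C_2$. Each has diameter at most $2$. Choose a flagged block in each and erase loops. This gives a chain in $F\cup F'$ from $A_4$ to $C_4$. By Lemma~\ref{lem:perc}, $\delta=O(|A|e^{-2d})$. Since $\eta_{A_2}$ consists of $O(|A|)$ bits, continuity of the CMI proves Eq.~\eqref{eq:cmi}.

\subsection{Long-range correlations on trajectories}
Fix $t\in[2,t_{\max}]$, and let $y$ and $\varrho$ be as in Lemma~\ref{lem:logical}.

\subsubsection{Corrected Wilson loops}
For an edge set $u$, split $\curl u$ into components, joining two faces when they lie on a common cube. Every cube has an even number of faces in $\curl u$, so each component is a cycle on the dual lattice. Call a connected dual cycle $\mathcal C$ \emph{small} if its diameter is at most $L/100$. It then lies in a box of side at most $L/50$ and bounds a dual surface in that box. For each small $\mathcal C$, fix an edge set $u_{\mathcal C}$ in such a box with $\curl u_{\mathcal C}=\mathcal C$.

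Let $\Gamma_1,\Gamma_2$ be straight loops winding in the first direction, at distance $\lfloor L/2\rfloor$ from each other. Define
\begin{equation}
\mathcal W_i(u)=\sum_{e\in\Gamma_i}\Big(u+\sum_{\mathcal C}u_{\mathcal C}\Big)_e \bmod 2,
\end{equation}
where $\mathcal C$ runs over the small components of $\curl u$. These functions have three properties.
\begin{enumerate}
\item[(a)] $\mathcal W_i$ depends only on the edges within distance $L/10$ of $\Gamma_i$.
\item[(b)] If every component is small, then $u+\sum u_{\mathcal C}$ has zero curl, so $\mathcal W_1(u)=\mathcal W_2(u)$.
\item[(c)] If $\curl u'=0$, then $\mathcal W_i(u+u')=\mathcal W_i(u)+|u'\cap\Gamma_i|$.
\end{enumerate}

\subsubsection{The two loops agree}
Let $x$ be the outcome of measuring $\varrho$ in the $Z$ basis. By Lemma~\ref{lem:logical} and Eq.~\eqref{eq:cluster}, a face $f$ belongs to $y+\curl x$ only if there is a fault in $N[f]$. A face shares edges with $12$ others, so any set $\Sigma$ of faces contains at least $|\Sigma|/13$ with disjoint neighborhoods. Hence $y+\curl x$ is $(5\epsilon)^{1/13}$-sparse.

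Using fresh randomness, draw $x'$ from the conditional law of $x$ given $y$. Then $y+\curl x'$ is equally sparse, and $\curl(x+x')$ lies in the union of these two sets. By Lemma~\ref{lem:perc} and a union bound, all its components are small except with probability $e^{-\Omega(L)}$. Define
\begin{equation}
\mathsf Z_i=\sum_u(-1)^{\mathcal W_i(u+x')}\ket u\!\bra u .
\end{equation}
Property (b) gives
\begin{equation}\label{eq:ZZ}
\EE\,\Tr(\varrho\,\mathsf Z_1\mathsf Z_2)\ge1-e^{-\Omega(L)},
\end{equation}
where the average includes $x'$.

\subsubsection{Each loop is random}
Write $X(u)=\prod_{e\in u}X_e$. Whenever $\curl u=0$, this operator fixes $\phi$. Its value in the state $\EE\varrho$ is therefore $(-1)^{|u\cap z|}$, where $z$ is the $\epsilon$-sparse set of phase flips from Lemma~\ref{lem:logical}. This applies to each \emph{star}, the six edges meeting at a vertex. It also applies to the set $u_*$ of edges in the first direction that cross one fixed plane.

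Let $\chi=\pm1$ be the best guess for $X(u_*)$ as a function of the star operators. It does at least as well as a guess based on a posterior sample $z'$ of $z$ given the star values. The set $z+z'$ is a cycle. The sampled guess fails only if this cycle meets $u_*$ an odd number of times, in which case it contains a loop winding around the torus. By Lemma~\ref{lem:perc}, this has probability $e^{-\Omega(L)}$. The Hermitian unitary $\mathsf X=\chi X(u_*)$ thus satisfies
\begin{equation}\label{eq:X}
\EE\,\Tr(\varrho\,\mathsf X)\ge1-e^{-\Omega(L)} .
\end{equation}
By property (c), $\mathsf Z_1$ commutes with every star and anticommutes with $X(u_*)$. It therefore anticommutes with $\mathsf X$, so $\langle\mathsf Z_1\rangle^2+\langle\mathsf X\rangle^2\le1$ in every state.

Apply Markov's inequality to Eqs.~\eqref{eq:ZZ} and \eqref{eq:X}. With probability $1-e^{-\Omega(L)}$ over the record, some choice of $x'$ gives
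\begin{equation}
\Tr(\varrho\,\mathsf Z_1\mathsf Z_2)=1-o(1),\qquad \Tr(\varrho\,\mathsf Z_1)=o(1).
\end{equation}

\subsubsection{The lower bound on the action}
Conjugate $\mathsf Z_i$ by the isometries $U_v$ on its support. This gives physical observables $O_1,O_2$ of norm at most $1$, with the same expectation values in $\psi_t$. By property (a), their supports are at least $L/4$ apart. Any state within trace distance $1/5$ of $\psi_t$ then has
\begin{equation}
\langle O_1O_2\rangle-\langle O_1\rangle\langle O_2\rangle\ge\tfrac35-\tfrac25-o(1).
\end{equation}

On the other hand, consider a state obtained from a product state by a finite-range evolution of action $\mathcal A$. The Lieb--Robinson bound \cite{BHV} limits such a covariance at distance $L/4$ to $O(L^3)\,e^{c'\mathcal A-cL}$, where $c,c'>0$ depend only on the range. Hence $\mathcal A=\Omega(L)$.

Finally, $\psi_0$ is obtained from a product state with action $O(1)$. Composing this preparation with the inverse of an evolution from $\psi_t$ to near $\psi_0$ proves the second assertion of (ii). \qed

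\section{Hardness and the Converse Separation}
\subsection{Proof of Theorem~\ref{thm:hard}}
\subsubsection{The state}
Let $R=\lceil\log_2^2k\rceil$. Use a grid with rows $0\le i\le k$ and columns $1\le j\le l$, carrying the following variables:
\begin{itemize}
\item at site $(0,j)$, a bit $x_j$, and bits $g_{jj'\nu}$ for $j\le j'\le\min(j+R,l)$ and $1\le\nu\le R$;
\item at site $(i,j)$ with $i\ge1$, registers $u_{ij}\in\mathbb Z_q$ and, if $j<l$, $s_{ij}\in\mathbb Z_q$.
\end{itemize}
Set $u_{0j}=x_j$ and $s_{i0}=s_{il}=0$. Let $\bm v$ be the binary string of all variables, and let $h(\bm v)$ be the binary string of all the checks
\begin{equation}\label{eq:checks}
u_{ij}-u_{i-1,j},\qquad s_{ij}-s_{i,j-1}-M_{ij}u_{ij},\qquad g_{jj'\nu}\oplus x_jx_{j'} ,
\end{equation}
where $1\le i\le k$ and $1\le j\le l$.

Suppose $h(\bm v)=h(\bm v')$. The first checks give $u_{ij}-u'_{ij}=x_j-x'_j$. Summing the second checks along each row then gives $M(x-x')=0$. Conversely, every binary $x'$ with $Mx'=Mx$ extends to exactly one such $\bm v'$.

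Add one qubit for each check bit, and take the logical state
\begin{equation}
\ket\phi\propto\sum_{\bm v,\bm c}(-1)^{\bm c\cdot h(\bm v)}\ket{\bm v}\ket{\bm c}.
\end{equation}
It has $N=\mathrm{poly}(k)$ qubits. Encode $\bm v$ in hidden blocks and $\bm c$ in exposed blocks, using the last part of Theorem~\ref{thm:shor} with $t_{\max}=t$ and $\epsilon=2^{-R}$.

The state $\phi$ is made from $\ket+$ states by commuting diagonal gates of range at most $R$. Each gate has a circuit of size $\polylog k$, using local work qubits that are returned to $\ket0$. Only $\polylog k$ gates lie near any site. The total depth, including the encoding, is therefore $\polylog k$.

\subsubsection{The average state}
In regime (I), setting every $\alpha_v$ to zero changes a forward state by at most $N\epsilon$. The remaining logical $Z$ errors commute with the diagonal gates. Up to block unitaries, the result is thus obtained by applying these gates to a product state. Undoing the gates as in Appendix B shows that its CMI vanishes when $\mathrm{dist}(A,C)>3R$.

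In regime (II), condition on the absence of flags, again at a cost of at most $N\epsilon$. All logical qubits are then fully dephased. Since the amplitudes of $\phi$ have equal modulus, the logical state is maximally mixed for every value of $(s,\alpha)$. The whole state is a product over blocks.

In both regimes, continuity of the CMI proves (i).

\subsubsection{Reading a collision from two copies}
Measuring $\bm c$ in the $X$ basis gives $y=h(\bm v)$ for a uniform $\bm v$. It leaves the uniform superposition $\phi_y$ over $h^{-1}(y)$. By Lemma~\ref{lem:logical}, the law of the actual string $y$ is within $N\epsilon$ of this ideal law, and $\EE\bra{\phi_y}\varrho\ket{\phi_y}\ge1-N\epsilon$. Here $\phi_y$ is arbitrary when $h^{-1}(y)$ is empty.

Given two copies of a state, perform a swap test between the two copies of each block $g_{jj'\nu}$. On $\psi_t^{\otimes2}$, both copies carry the same isometries $U_v$. The tests therefore act as logical swap tests on $\varrho^{\otimes2}$. Up to an error $o(1)$, we may analyze them on $\phi_y^{\otimes2}$ with the ideal law of $y$.

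Within $h^{-1}(y)$, the string $x$ determines all the other variables. Tracing out the $x$ registers thus leaves a classical mixture. It is indexed by a pair $(x,x')$, where $x$ is uniform and $x'$ is uniform subject to $Mx'=Mx$.

A swap test on equal bits always returns ``symmetric''. On unequal bits it returns ``antisymmetric'' with probability $1/2$, independently for each $\nu$. By the third check in Eq.~\eqref{eq:checks}, except with probability $l(R+1)2^{-R}$ we learn every bit
\begin{equation}
d_{jj'}=x_jx_{j'}\oplus x'_jx'_{j'},\qquad j\le j'\le \min(j+R,l).
\end{equation}
Put $z=x-x'$. Then $d_{jj}=1$ exactly when $z_j\ne0$. If $z_j$ and $z_{j'}$ are both nonzero, then $d_{jj'}=1$ exactly when $z_j=z_{j'}$. Provided $z$ has no $R$ consecutive zeros, these bits determine $z$ up to a global sign, and either sign solves SIS.

It remains to bound the probability of such a run of zeros. Let $\mathcal N$ be the number of binary preimages of $Mx$. There are at most $q^k$ images, so
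\begin{equation}
\Pr(x=x')\le q^k2^{-l}=q^{-k},\qquad \Pr\big(\mathcal N\le\delta\,2^lq^{-k}\big)\le\delta
\end{equation}
for any $\delta>0$. For fixed $x\ne x'$, we have $\Pr_M(Mx=Mx')=q^{-k}$, because $z$ has an entry $\pm1$. The probability of obtaining this particular pair together with $\mathcal N>\delta2^lq^{-k}$ is therefore at most $4^{-l}/\delta$. At most $l\,2^{-R}4^l$ pairs agree on $R$ consecutive positions. With $\delta=2^{-R/2}$, the probability of a run is at most $q^{-k}+(l+1)2^{-R/2}=o(1)$.

The procedure thus solves SIS with probability $1-o(1)$ when given two copies of a state drawn from $p_t$. Given a replayable sampler, run it once, execute its output circuit twice, and apply the same procedure. Since $D(\sigma^{\otimes2},\psi^{\otimes2})\le2D(\sigma,\psi)$, the success probability drops by at most $2W_1\le2/3$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:conv}}
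Let $\phi$ be the cluster state on a ring of $2N$ qubits, followed by a Hadamard gate on every qubit. Encode every qubit in a hidden block of size $\polylog N$ with $\epsilon=N^{-4}$.

By Lemma~\ref{lem:logical}, $\EE|\langle\phi|\hat\psi\rangle|^2\ge1-2N\epsilon$. On each block, apply a unitary that takes the isometry $U_v$ to $V_v$. This returns $\psi_t$ to $\psi_0$ with the same mean fidelity.

At $t=\frac34\ln\frac43$ we have $\lambda=3/4$, so both (I) and (II) hold. Up to block unitaries and an error $O(N\epsilon)$, the state $\bar\rho_t$ consists of independent syndromes together with $\phi$ fully dephased in the $Z$ basis. The $Z$-type stabilizers of $\phi$ are generated by the parities of the two sublattices. The dephased state is therefore uniform over strings with both parities even. For two sites on the same sublattice, each bit is uniform given $B$ and determines the other. Their CMI is $\ln2$, and continuity completes the proof. \qed

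\end{document}
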